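# Cyclic SAGA Can Be Slower than IAG: A Sharp $(\log n)^{2/3}$ Law under Matrix Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Ryu proved that cyclic SAGA (C-SAGA) converges linearly, and suggested that it may be faster than the incremental aggregated gradient method (IAG) in the worst case. Their bound and later improvements use the smoothness of the components. We show that the ranking is reversed when rates are measured by the smoothness of the sum.

Suppose that the $n$ components are convex and their average is $\mu$-strongly convex. Suppose also that their curvatures are bounded by matrices of norm at most $m\ell$ whose average has norm at most $\ell$, where $m\le n$. This covers least squares and regularized logistic regression, with $\ell$ the smoothness constant of the objective. As $m\to\infty$, the largest safe constant stepsize of C-SAGA is asymptotic to
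$$\frac{(2\pi^2)^{1/3}}{n\ell(\log m)^{2/3}}.$$
With the best constant stepsize, halving the error takes $\Theta((\ell/\mu)(\log m)^{2/3})$ epochs in the worst case. One quadratic problem gives the lower bound for all stepsizes, and IAG needs only $O(\ell/\mu)$ epochs on it. Without the matrix bounds, we prove an upper bound of $O((\ell/\mu)\log n)$ epochs for convex components with an $\ell$-smooth, $\mu$-strongly convex average.

**Keywords:** Cyclic SAGA · IAG · Lower bounds · Stepsize threshold · Triangular truncation

## 1 Introduction

We study the finite-sum problem
$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\frac1n\sum_{i=0}^{n-1}f_i(x), \tag{P}
$$
in which each $f_i$ is convex and differentiable, and $f$ is $\mu$-strongly convex with minimizer $x^\star$.

Two smoothness constants are attached to (P). The full gradient method depends on the Lipschitz constant $\ell$ of $\nabla f$. Analyses of cyclic variance-reduced methods usually depend on a common Lipschitz constant $L$ of the $\nabla f_i$. The ratio $L/\ell$ can be as large as $n$, and it is large in regression problems whose data vectors point in many directions. A bound in terms of $L$ therefore cannot tell whether one epoch ($n$ iterations) of a cyclic method is as good as one full gradient step.

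We answer this question for C-SAGA, the cyclic form of SAGA [4] introduced by Park and Ryu [12]. Under matrix smoothness, defined in Section 2, its worst-case rate loses a factor of order $(\log(L/\ell))^{2/3}$ against the full gradient method when $L/\ell$ is large. IAG loses only a constant factor. The hard instance is polynomial least squares at the roots of unity, visited in their natural order.

**Main methods.** Indices of components are read modulo $n$. Given starting points $x^0,\dots,x^{-n}$ and a constant stepsize $\gamma>0$, write
$$
g^k=\nabla f_k(x^k),\qquad \bar g^k=\frac1n\sum_{i=1}^n g^{k-i}.
$$
The two methods are
$$
\text{C-SAGA:}\quad x^{k+1}=x^k-\gamma(g^k-g^{k-n}+\bar g^k),
\qquad\quad
\text{IAG:}\quad x^{k+1}=x^k-\gamma\bar g^{k+1}.
$$

**Prior work.** Let $\kappa=L/\mu$. For strongly convex components, Park and Ryu [12] obtained the contraction $1-1/(368\kappa^2)$ per epoch. This was better than the bound of [5] for IAG [2]. They offered two explanations: IAG might be slower in the worst case, as their experiments suggested, or its analysis might be loose.

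Vanli et al. [14] showed that $O(\kappa)$ epochs of IAG halve the error. The bounded-delay argument of Zhu et al. [16] gives $O(\kappa)$ for both methods, which is the best published bound for C-SAGA that we know. Cyclic versions of Finito have the same dependence on $\kappa$ [7, 10]. We know of no published lower bound separating C-SAGA from IAG.

Cai et al. [3] obtained data-dependent stepsizes for shuffled SGD by viewing it as a cyclic method on the dual. Our Lyapunov function uses a related dual quantity, together with a virtual iterate in the spirit of [9]. Matrix smoothness is used for randomized variance reduction in [6].

Our logarithm comes from triangular truncation, whose logarithmic growth [8] and leading constant [1] are classical. Truncation also appears in bounds for SOR, coordinate descent and the Kaczmarz method [11, 13, 15]. The new point is its interaction with the gradient table, which causes divergence and produces the exponent $2/3$.

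## 2 Convergence analysis

Write $B_i(y,x)=f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle$. For integers $1\le m\le n$ and numbers $0<\mu\le\ell$, let $\mathcal F_{n,m}(\mu,\ell)$ be the class of problems (P), in any dimension, that admit positive semidefinite matrices $M_i$ with
$$
B_i(y,x)\le\tfrac12\langle y-x,M_i(y-x)\rangle\ \text{ for all }x,y,\qquad
M_i\preceq m\ell I,\qquad \frac1n\sum_iM_i\preceq\ell I. \tag{1}
$$
The setting of [12] is covered by $m=1$ and $\ell=L$. For quadratics and for ridge-regularized logistic regression, one can take $M_i=\nabla^2f_i(0)$. Then $\ell$ is exactly the Lipschitz constant of $\nabla f$, and $m=\lceil L/\ell\rceil\le n$.

Define
$$
\bar\kappa=\frac\ell\mu,\qquad \Lambda=\frac{\log m}{2\pi},\qquad
\gamma_\star=\frac{(2\Lambda^2)^{-1/3}}{n\ell}=\frac{(2\pi^2)^{1/3}}{n\ell(\log m)^{2/3}},
$$
the last for $m\ge2$. The *epoch factor* of a run is $\varrho=\limsup_k\|x^k-x^\star\|^{n/k}$. Our main result is the following lower bound.

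**Theorem 1.** *For every $\eta\in(0,1)$ there are $m_0$ and $\kappa_0$ with the following property. For all $n\ge m\ge m_0$ and $0<\mu\le\ell$, there are a quadratic problem in $\mathcal F_{n,m}(\mu,\ell)$ and a start $x^0=\dots=x^{-n}$ for which C-SAGA satisfies*

*(a) $\varrho>1$ for every $\gamma\ge(1+\eta)\gamma_\star$;*

*(b) $\displaystyle\varrho\ge1-\frac{(1+\eta)(2\pi^2)^{1/3}}{\bar\kappa(\log m)^{2/3}}$ for every $\gamma>0$.*

*The extreme eigenvalues of $\nabla^2f$ are $\mu$ and $\ell$. If $\bar\kappa\ge\kappa_0$, every component is $\mu$-strongly convex, as assumed in [12].*

The matching upper bound holds for the whole class, including its nonquadratic members.

**Theorem 2.** *Run C-SAGA on a problem in $\mathcal F_{n,m}(\mu,\ell)$. Put $\varepsilon=n\gamma\ell$ and assume*
$$
\sigma:=1-4\varepsilon-\sqrt{2\varepsilon}\,\bigl(1+(\Lambda+3)\varepsilon\bigr)>0.
$$
*Then the function $V^k$ defined in (11) satisfies, for all $k\ge0$,*
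$$
\ell\|x^k-x^\star\|^2\le5V^k,\qquad V^{k+n}\le\Bigl(1+\frac{\sigma\varepsilon}{7\bar\kappa}\Bigr)^{-1}V^k.
$$
*If the starting points coincide, then $V^0\le2\ell\|x^0-x^\star\|^2$. The choice $\varepsilon=\frac18(\Lambda+3)^{-2/3}$ always gives $\sigma\ge\frac13$.*

When $m=\lceil L/\ell\rceil$ is large, this improves the $O(\kappa)$ epoch bound by a factor of order $m/(\log m)^{2/3}$. The next theorem dispenses with the matrices $M_i$ and supplies the comparison with IAG.

**Theorem 3.** *In (P), assume only that $\nabla f$ is $\ell$-Lipschitz. Let $N=4+\lceil\log_2n\rceil$. From any starting points,*

*(a) IAG with $\gamma=1/(2n\ell)$ has $\varrho^2\le e^{-1/(2\bar\kappa)}$;*

*(b) C-SAGA with $\gamma=1/(16Nn\ell)$ has $\varrho^2\le(1+1/(64N\bar\kappa))^{-1}$.*

Take $m=n$ in Theorem 1. On that problem, optimally tuned C-SAGA is slower than IAG and the full gradient method by a factor $\Omega((\log n)^{2/3})$. This holds even for $\mu=\ell$, when one full gradient step solves the problem. The factor grows very slowly, so it does not conflict with the experiments in [12].

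For fixed $\eta$ and large $m$, every $\gamma\le(1-\eta)\gamma_\star$ gives $\sigma>0$. Theorems 1 and 2 therefore imply the following.

**Corollary 1.** *As $m\to\infty$, uniformly in $n\ge m$ and $0<\mu\le\ell$, the supremum of the stepsizes for which C-SAGA always converges on $\mathcal F_{n,m}(\mu,\ell)$ is $(1+o(1))\gamma_\star$. Moreover,*
$$
\inf_{\gamma>0}\ \sup\varrho=1-\Theta\Bigl(\frac1{\bar\kappa(\log m)^{2/3}}\Bigr),
$$
*where the supremum is over problems in the class and starting points.*

### 2.1 Main proof

Identify $\mathbb C$ with $\mathbb R^2$ and let $\zeta=e^{2\pi\mathrm i/n}$. For $1\le J\le n$, $p>0$ and $\nu\ge0$, let $\mathcal Q(J,p,\nu)$ be the problem on $\mathbb C^J$ with components
$$
f_k(x)=\frac p2\Bigl|\sum_{j=0}^{J-1}\zeta^{jk}x_j\Bigr|^2+\frac\nu2\|x\|^2,
$$
started at $x^0=\dots=x^{-n}=(1,0,\dots,0)$. Each component Hessian has norm $Jp+\nu$. Orthogonality of the characters gives $f(x)=\frac{p+\nu}2\|x\|^2$.

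Throughout this subsection, $a=n\gamma p$, $b=n\gamma\nu$, and the constants in $O(\cdot)$ are absolute. For $\xi\ne0$ with $\xi^n\ne1$, define
$$
W=\frac1{1-\xi^{-n}},\qquad w_j=\frac1{n(\xi\zeta^{-j}-1)},\qquad q_j=w_j+w_j^2 .
$$

**Lemma 1.** *Suppose that $W+bq_j\ne0$ for $0\le j<J$ and*
$$
1+a\sum_{j=0}^{J-1}\frac{q_j}{W+bq_j}=0. \tag{2}
$$
*Then C-SAGA on $\mathcal Q(J,p,\nu)$ has $\varrho\ge|\xi|^n$.*

*Proof.* Put $e_j^k=\zeta^{jk}(x_j^k-x_j^0)$, $r^k=\sum_je_j^k$ and $G_j^k=pr^k+\nu e_j^k$. These vanish for $k\le0$. Coordinate $j$ of $\nabla f_k(x^k)-\nabla f_k(x^0)$ is $\zeta^{-jk}G_j^k$, so the iteration reads
$$
\zeta^{-j}e_j^{k+1}-e_j^k=-\gamma\Bigl(G_j^k-G_j^{k-n}+\frac1n\sum_{i=1}^n\zeta^{ji}G_j^{k-i}\Bigr)-\gamma(p+\nu)\mathbf 1_{j=0}.
$$
Regard $\xi$ as a variable, and set $\hat e_j=\sum_{k\ge0}e_j^k\xi^{-k}$ and $\hat r=\sum_j\hat e_j$. Since $\frac1n\sum_{i=1}^n(\xi\zeta^{-j})^{-i}=w_j/W$, for large $|\xi|$ we obtain
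$$
(W+bq_j)\hat e_j=-aq_j\hat r-(a+b)Ww_0\frac{\xi}{\xi-1}\mathbf 1_{j=0}. \tag{3}
$$
The formula
$$
\hat e_j=\sum_{k\ge0}\zeta^{jk}x_j^k\xi^{-k}-\frac{\xi}{\xi-1}\mathbf 1_{j=0}
$$
continues $\hat e_j$ holomorphically to the connected set $\{|\xi|^n>\varrho,\ \xi^n\ne1\}$. Hence (3) holds on that set.

Suppose that the point in the statement belongs to this set. Divide (3) by $W+bq_j$ and sum over $j$. By (2), the terms containing $\hat r$ cancel. The one remaining term is nonzero, a contradiction. ∎

We look for solutions of (2) with $W$ as the unknown. For $|W|\ge2$, let
$$
t=-\log(1-1/W),\qquad \xi(W)=e^{t/n},
$$
using the principal logarithm. Then $1-\xi(W)^{-n}=1/W$ and $0<|t|<2/|W|$. Also,
$$
|\xi(W)|>1\iff\operatorname{Re}W>\tfrac12. \tag{4}
$$
The function $1/(e^v-1)-1/v$ is bounded on $|v|\le4$. Thus, for $n\ge2$ and $\xi=\xi(W)$,
$$
w_j=\frac1{t-2\pi\mathrm ij}+O(1/n)\qquad(0\le j\le n/2). \tag{5}
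$$

**Lemma 2.** *There are absolute constants $C\ge1$ and $b_0>0$ such that the following holds for $n\ge m\ge2$, $J=\lceil m/2\rceil$ and $0\le b\le b_0$. On the set $\Omega=\{\operatorname{Re}W\ge0,\ 2\le|W|\le n\}$, with $\xi=\xi(W)$, the numbers $W+bq_j$ for $0\le j<J$ are nonzero, and*
$$
\sum_{j=0}^{J-1}\frac{Wq_j}{W+bq_j}=\frac{W^2}{1+bW}+\mathrm i\Lambda+\theta(W),
$$
*where $\theta$ is continuous and $|\theta|\le C$.*

*Proof.* For $1\le j<J$, (5) gives
$$
q_j=\frac{\mathrm i}{2\pi j}+O(j^{-2}+n^{-1})=O(1/j).
$$
If $b_0$ is small, then $|W+bq_j|\ge|W|/2$, and so $Wq_j/(W+bq_j)=q_j+O(j^{-2})$. These terms sum to $\mathrm i\Lambda+O(1)$.

For $j=0$, we have $W=1/(1-e^{-t})=1/t+\frac12+O(|t|)$. By (5) and $|W|\le n$, it follows that $w_0+\frac12=W+O(1/|W|)$. Hence
$$
q_0=(w_0+\tfrac12)^2-\tfrac14=W^2+O(1).
$$
Since $|1+bW|\ge1$, we again have $|W+bq_0|\ge|W|/2$ for small $b_0$. Finally,
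$$
\frac{Wq_0}{W+bq_0}-\frac{W^2}{1+bW}=\frac{W(q_0-W^2)}{(W+bq_0)(1+bW)}=O(1).\qquad∎
$$

Lemma 2 shows where the exponent comes from. If we drop $b$ and $\theta$, then (2) becomes $aW^2+W+\mathrm ia\Lambda=0$. One root is approximately $-\mathrm ia\Lambda+a^3\Lambda^2$, which crosses the line in (4) at $2a^3\Lambda^2=1$. The next lemma makes this rigorous and also covers all larger $a$.

**Lemma 3.** *For every $\eta\in(0,1)$ there are $m_1$ and $b_1>0$ such that C-SAGA on $\mathcal Q(\lceil m/2\rceil,p,\nu)$ has $\varrho>1$ whenever*
$$
n\ge m\ge m_1,\qquad a\ge(1+\eta/2)(2\Lambda^2)^{-1/3},\qquad b\le\min\{a,b_1\}.
$$

*Proof.* Choose $b_1\le\min\{b_0,1/C\}$ with $1-2b_1>(1+\eta/2)^{-3}$. For a complex parameter $\omega$ with $|\omega|\le C$, write $Q=a(\mathrm i\Lambda+\omega)=X+\mathrm iY$. Consider the equation
$$
W+\frac{aW^2}{1+bW}+Q=0. \tag{6}
$$
Multiply by $1+bW$ and substitute $W=U+\frac12$. This gives $\alpha U^2+\beta U+\chi=0$, where
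$$
\alpha=a+b,\qquad\beta=1+\alpha+bQ,\qquad\chi=\tfrac12+\tfrac\alpha4+(1+\tfrac b2)Q.
$$
Let $U_1,U_2$ be its roots. Expanding with $\beta=-\alpha(U_1+U_2)$ and $\chi=\alpha U_1U_2$ gives the Routh–Hurwitz identity
$$
\begin{aligned}
\alpha^3\operatorname{Re}U_1\operatorname{Re}U_2\,|U_1+\bar U_2|^2
&=\operatorname{Re}\beta\,\operatorname{Re}(\beta\bar\chi)-\alpha(\operatorname{Im}\chi)^2\\
&=(\operatorname{Re}\beta)^2\operatorname{Re}\chi-(1+\tfrac b2)Y^2\bigl(a-\tfrac{\alpha b}2-b^2X\bigr).
\end{aligned}
$$
We have $\alpha\le2a$, $|X|\le Ca$ and $Cb\le1$. For large $m$, also $Y\ge a(\Lambda-C)>0$. The right side is therefore at most
$$
\tfrac12(1+4Ca)^3-(1-2b)a^3(\Lambda-C)^2
=\frac{a^3}2\Bigl[(a^{-1}+4C)^3-2(1-2b)(\Lambda-C)^2\Bigr].
$$
By the lower bound on $a$ and the choice of $b_1$, this is negative for large $m$, uniformly in $a$, $b$ and $\omega$. So $U_1$ and $U_2$ lie strictly on opposite sides of the imaginary axis. Thus (6) has exactly one solution $W(\omega)$ with real part greater than $\frac12$, and it depends continuously on $\omega$.

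We check that $W(\omega)\in\Omega$ for large $m$. If $|W(\omega)|<2$, then (6) gives $\Lambda-C\le2/a+4=O(\Lambda^{2/3})$, which is false for large $m$. In the other direction, $W(\omega)$ solves $\alpha W^2+(1+bQ)W+Q=0$, so
$$
|W(\omega)|\le\frac{|1+bQ|}\alpha+\sqrt{\frac{|Q|}\alpha}=O(\Lambda).
$$
For large $m$ this is at most $m\le n$.

Hence $\omega\mapsto\theta(W(\omega))$ maps the disc $|\omega|\le C$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point, Lemma 2 shows that (6) is equation (2) multiplied by $W$. Lemma 1 and (4) give $\varrho>1$. ∎

Two scalar problems take care of very large and very small stepsizes.

**Lemma 4.** *There are absolute constants $a_0,n_0$ such that C-SAGA on $\mathcal Q(1,p,0)$ has $\varrho>1$ if $a\ge a_0$ and $n\ge n_0$. If $a<1$, it has $\varrho\ge1-a$.*

*Proof.* Here (2) reads $W=-aq_0$. Take $\xi=\xi(W)\zeta^{-1}$, which has the same $n$th power as $\xi(W)$. By (5) with $j=1$,
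$$
q_0\to q_*=-\frac1{4\pi^2}+\frac{\mathrm i}{2\pi}\qquad\text{as }|W|,n\to\infty.
$$
On the disc $|W+aq_*|\le a/100$ we have $\operatorname{Re}W\ge a/100$. For large $a$ and $n$, the continuous map $W\mapsto-aq_0$ therefore sends this disc into itself. It has a fixed point with $\operatorname{Re}W>\frac12$, and Lemma 1 gives $\varrho>1$.

Now let $a<1$, and write $\xi=1+s/n$ with $s\in[-a,0)$. Equation (2) is equivalent to
$$
s+a(1+s)\frac1n\sum_{i=1}^n\xi^{-i}=0.
$$
The left side tends to $a>0$ as $s\to0$. At $s=-a$ it is nonpositive, because $\xi^i\ge(1-a/n)^n\ge1-a$. So there is a solution with $\xi^n\ge1-a$, and Lemma 1 applies. ∎

*Proof of Theorem 1.* Choose $\kappa_0\ge2$ such that
$$
(1+\eta)(1-1/\kappa_0)\ge1+\eta/2,\qquad a_0/\kappa_0\le b_1.
$$
Choose $m_0\ge\max\{m_1,n_0\}$ such that $(1+\eta)(2\Lambda^2)^{-1/3}<1$ for $m\ge m_0$. Put $\nu=\min\{\mu,\ell/\kappa_0\}$ and take the direct sum
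$$
\mathcal Q(\lceil m/2\rceil,\ell-\nu,\nu)\ \oplus\ \mathcal Q(1,\ell,0)\ \oplus\ \mathcal Q(1,\mu,0).
$$
It belongs to $\mathcal F_{n,m}(\mu,\ell)$ and has the stated Hessian and strong convexity properties. C-SAGA acts on the three blocks independently.

Let $\gamma\ge(1+\eta)\gamma_\star$. If $n\gamma\ell\ge a_0$, the second block has $\varrho>1$ by Lemma 4. Otherwise the first block satisfies the hypotheses of Lemma 3, by the choice of $\kappa_0$. This proves (a), and also (b) for these stepsizes.

For $\gamma<(1+\eta)\gamma_\star$, Lemma 4 applied to the third block gives $\varrho\ge1-n\gamma\mu\ge1-(1+\eta)n\gamma_\star\mu$, which is (b). ∎

### 2.2 Proof of the matching upper bound

Replace $f_i(x)$ by $B_i(x^\star+x,x^\star)$. This only translates the iterates, so we may assume
$$
x^\star=0,\qquad f_i\ge0,\qquad f_i(0)=0.
$$
Put $h=n\gamma$ and $A_k=M_k^{1/2}$. For a sequence $u=(u_0,\dots,u_{n-1})$ of vectors, write $\|u\|_n^2=\frac1n\sum_k\|u_k\|^2$. For scalars $|t_k|\le1$, (1) and duality give
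$$
\|(t_kA_kv)_k\|_n\le\sqrt\ell\,\|v\|,\qquad\Bigl\|\frac1n\sum_kt_kA_ku_k\Bigr\|\le\sqrt\ell\,\|u\|_n. \tag{7}
$$

We also need the matrix form of cocoercivity. By (1), for all $v$,
$$
0\le B_k(y+v,x)\le B_k(y,x)+\langle\nabla f_k(y)-\nabla f_k(x),v\rangle+\tfrac12\|A_kv\|^2.
$$
Minimizing over $v$ shows that gradient differences lie in the range of $A_k$, and that
$$
B_k(y,x)\ge\tfrac12\|A_k^\dagger(\nabla f_k(y)-\nabla f_k(x))\|^2.
$$
Set $u^k=A_k^\dagger g^k$ and $c^k=B_k(0,x^k)=\langle g^k,x^k\rangle-f_k(x^k)$. Then $g^k=A_ku^k$, and
$$
f_k(x^k)\ge\tfrac12\|u^k\|^2,\qquad c^k\ge\tfrac12\|u^k\|^2,\qquad B_k(x^k,x^{k-n})\ge\tfrac12\|u^k-u^{k-n}\|^2. \tag{8}
$$

The next lemma is a block form of the classical truncation estimate [1, 8]. We prove it because we need its leading constant, with $m$ in place of $n$.

**Lemma 5.** *The operator $(Tu)_k=\frac1nA_k\sum_{j=k}^{n-1}A_ju_j$ has norm at most $(\Lambda+2)\ell$.*

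*Proof.* Let $G$ be the block matrix with $G_{kj}=A_kA_j/n$. By (7), $0\preceq G\preceq\ell I$. We have
$$
T=\tfrac12(G+\operatorname{diag}G+K),\qquad K_{kj}=\operatorname{sign}(j-k)\,G_{kj},
$$
where $\operatorname{diag}G$ is the block diagonal part of $G$.

Split the indices into $m$ consecutive intervals of length at most $\lceil n/m\rceil$, with coordinate projections $P_1,\dots,P_m$. Let $K_0=\sum_rP_rKP_r$. Each block row and column of $K_0$ has at most $n/m$ nonzero blocks, each of norm at most $m\ell/n$. Hence $\|K_0\|\le\ell$.

For the remainder, use the unitaries $U_t=\sum_re^{\mathrm irt}P_r$ and the function
$$
\phi(t)=2\sum_{j=1}^{m-1}\sin jt+\sin mt=(1-\cos mt)\cot(t/2).
$$
For $|j|<m$ we have $\frac1{2\pi}\int_{-\pi}^\pi\phi(t)e^{\mathrm ijt}\,dt=\mathrm i\operatorname{sign}j$. Therefore
$$
\mathrm i(K-K_0)=\frac1{2\pi}\int_{-\pi}^\pi\phi(t)\,U_t^*\bigl(G-\tfrac\ell2I\bigr)U_t\,dt.
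$$
The function $\phi$ is odd and is nonnegative on $(0,\pi)$, so
$$
\frac1{2\pi}\int_{-\pi}^\pi|\phi|\le\frac4\pi\sum_{j\le m,\ j\text{ odd}}\frac1j\le\frac2\pi(2+\log m).
$$
Since $\|G-\frac\ell2I\|\le\frac\ell2$, we get $\|K-K_0\|\le\frac\ell\pi(2+\log m)$. Thus $\|T\|\le(\frac32+\frac1\pi+\Lambda)\ell$. ∎

Write $\delta^k=g^k-g^{k-n}=n(\bar g^{k+1}-\bar g^k)$, and define
$$
z^k=x^k+h\bar g^k,\qquad
y^k=z^k-\gamma\sum_{i=1}^n\frac{n+1-i}n\,g^{k-i}=x^k+\gamma\sum_{i=1}^n\frac{i-1}n\,g^{k-i}. \tag{9}
$$
Substituting the C-SAGA update gives
$$
z^{k+1}=z^k-\gamma\bar g^k,\qquad y^{k+1}=y^k-\gamma g^k. \tag{10}
$$
The Lyapunov function is
$$
V^k=\ell\|y^k\|^2+\Phi^k,\qquad
\Phi^k=\frac1n\sum_{i=1}^nc^{k-i}-\langle z^k,\bar g^k\rangle+\frac h2\|\bar g^k\|^2. \tag{11}
$$
Here $-\Phi^k$ is the dual objective of the proximal problem for $f$ centered at $z^k$, evaluated at the gradient table.

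The assumptions are invariant under cyclic relabeling, so it suffices to compare $V^n$ with $V^0$. With $k$ ranging over $0,\dots,n-1$, put
$$
E=\frac1n\sum_k\langle g^k,x^k\rangle,\qquad S=\|(u^k)\|_n,\qquad D=\|(u^k-u^{k-n})\|_n,\qquad R=\|(A_k(x^k-y^n))\|_n.
$$
By (8), $S^2\le E$. By (7),
$$
\|\bar g^n\|\le\sqrt\ell S,\qquad\|z^n-y^n\|\le h\sqrt\ell S,\qquad\|\bar g^n-\bar g^j\|\le\sqrt\ell D\quad(0\le j\le n). \tag{12}
$$

**Lemma 6.** *We have $R\le2\varepsilon S+(\Lambda+3)\varepsilon D$ and $\|y^n\|^2-\|y^0\|^2\le-2h(E-SR)$.*

*Proof.* By (9) and (10),
$$
x^k-y^n=(z^n-y^n)-\frac knh\bar g^n+\gamma\sum_{j=k}^{n-1}(\bar g^j-\bar g^n)+\gamma\sum_{j=k}^{n-1}\delta^j. \tag{13}
$$
Apply $A_k$ and take $\|\cdot\|_n$. By (7) and (12), each of the first two terms contributes at most $\varepsilon S$. The third is the sum over $j$ of the sequences $\gamma\mathbf 1_{k\le j}(\bar g^j-\bar g^n)$, so it contributes at most $\varepsilon D$. By Lemma 5, the fourth contributes at most $(\Lambda+2)\varepsilon D$.

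Next, $y^0=y^n+h\bar g^n$ by (10). Hence
$$
\|y^n\|^2-\|y^0\|^2\le-2h\langle\bar g^n,y^n\rangle=-2hE+\frac{2h}n\sum_k\langle g^k,x^k-y^n\rangle. \tag{14}
$$
By Cauchy–Schwarz, the last term is at most $2hSR$. ∎

The logarithm multiplies only $D$, the change in the table over one epoch. The dual term controls this change.

**Lemma 7.** *We have $\Phi^n-\Phi^0\le-\frac{1-\varepsilon}2D^2+\varepsilon(S+D)^2$.*

*Proof.* The definition of $c^k$ gives $c^k-c^{k-n}=\langle\delta^k,x^k\rangle-B_k(x^k,x^{k-n})$. In $\Phi^{k+1}-\Phi^k$, the term $\frac1n\langle\delta^k,x^k-z^k+h\bar g^k\rangle$ vanishes by (9). What remains is
$$
\Phi^{k+1}-\Phi^k=-\frac1nB_k(x^k,x^{k-n})+\frac\gamma{2n}\|\delta^k\|^2+\gamma\langle\bar g^k,\bar g^{k+1}\rangle.
$$
Since $m\le n$, we have $\gamma\|\delta^k\|^2\le\varepsilon\|u^k-u^{k-n}\|^2$. By (12), $\|\bar g^k\|\le\sqrt\ell(S+D)$ for $0\le k\le n$. Use (8) and sum over the epoch. ∎

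*Proof of Theorem 2.* Put
$$
\tau=\sqrt{2\varepsilon}\,(1+(\Lambda+3)\varepsilon),\qquad\tilde D=D/\sqrt{2\varepsilon},\qquad Z=E+\tilde D^2.
$$
The hypothesis says that $4\varepsilon+\tau<1$, which implies $\varepsilon<\frac18$. Lemmas 6 and 7 give
$$
V^n-V^0\le\varepsilon\bigl[-2E+(1+4\varepsilon)S^2+2\tau S\tilde D-(1-3\varepsilon)\tilde D^2\bigr]\le-\sigma\varepsilon Z, \tag{15}
$$
where we used $2S\tilde D\le S^2+\tilde D^2$ and $S^2\le E$.

We now bound $V^n$ by $Z$. By Lemma 6, $R\le2\varepsilon S+\tau\tilde D\le\sqrt Z$. Expand each $f_k$ around $x^k$ using (1), and then apply (8):
$$
\frac\mu2\|y^n\|^2\le f(y^n)\le\bigl(E-\tfrac12S^2\bigr)+SR+\tfrac12R^2\le E+R^2\le2Z.
$$
So $\ell\|y^n\|^2\le4\bar\kappa Z$. By (8) and (12),
$$
\Phi^n\le E-\tfrac12S^2+\sqrt\ell\,\|y^n\|S+\tfrac32\varepsilon S^2\le(1+2\sqrt{\bar\kappa})Z.
$$
Thus $V^n\le7\bar\kappa Z$. Together with (15), this gives the contraction.

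To bound $V^k$ from below, write $Y_k=\sqrt\ell\,\|y^k\|$ and $S_k^2=\frac1n\sum_{i=1}^n\|u^{k-i}\|^2$. By (7), (8) and (9),
$$
V^k\ge Y_k^2-Y_kS_k+(\tfrac12-\varepsilon)S_k^2\ge(Y_k-\tfrac12S_k)^2+\tfrac18S_k^2.
$$
Also $\sqrt\ell\,\|x^k\|\le Y_k+\varepsilon S_k\le(Y_k-\frac12S_k)+\frac58S_k$. Cauchy–Schwarz gives $\ell\|x^k\|^2\le\frac{33}8V^k\le5V^k$.

If the starting points coincide, then
$$
\Phi^0=-f(x^0)-\tfrac h2\|\nabla f(x^0)\|^2\le0,\qquad S_0^2\le\langle\nabla f(x^0),x^0\rangle\le\ell\|x^0\|^2.
$$
So $V^0\le\ell\|y^0\|^2\le(1+\varepsilon)^2\ell\|x^0\|^2\le2\ell\|x^0\|^2$.

Finally, $\varepsilon=\frac18(\Lambda+3)^{-2/3}$ is less than $\frac1{16}$. It gives $\sigma\ge1-\frac14-\frac1{\sqrt8}-\frac1{16}>\frac13$. ∎

### 2.3 Arbitrary convex components

Keep the normalization of Section 2.2. For $I\subseteq\{0,\dots,n-1\}$, let $F_I=\frac1n\sum_{i\in I}f_i$. Both $F_I$ and $f-F_I$ are convex, so $\nabla F_I$ is $\ell$-Lipschitz. This fact replaces (1).

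*Proof of Theorem 3(a).* We use the delay argument of [14, 16], with the gradient error regrouped into partial sums. Put $d^k=x^{k+1}-x^k$, and let $I_j=\{k-n+1,\dots,k-j\}$ modulo $n$. Then
$$
\nabla f(x^k)-\bar g^{k+1}=\sum_{j=1}^{n-1}\bigl(\nabla F_{I_j}(x^{k-j+1})-\nabla F_{I_j}(x^{k-j})\bigr).
$$
The squared norm of this vector is at most $n\ell^2\Sigma^k$, where $\Sigma^k=\sum_{j=1}^{n-1}\|d^{k-j}\|^2$. With $\gamma=1/(2n\ell)$, smoothness and strong convexity give
$$
\begin{aligned}
f(x^{k+1})&\le f(x^k)-\tfrac\gamma2\|\nabla f(x^k)\|^2-\bigl(\tfrac1{2\gamma}-\tfrac\ell2\bigr)\|d^k\|^2+\tfrac\gamma2\|\nabla f(x^k)-\bar g^{k+1}\|^2\\
&\le(1-\gamma\mu)f(x^k)-(n-\tfrac12)\ell\|d^k\|^2+\tfrac\ell4\Sigma^k.
\end{aligned}
$$
Let $H^k=\frac\ell2\sum_{j=1}^{n-1}(n-j)\|d^{k-j}\|^2$. Then
$$
H^{k+1}=H^k+\tfrac\ell2(n-1)\|d^k\|^2-\tfrac\ell2\Sigma^k,\qquad\tfrac\ell4\Sigma^k\ge\tfrac1{2n}H^k\ge\gamma\mu H^k.
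$$
Adding shows that $f(x^k)+H^k$ contracts by the factor $1-1/(2n\bar\kappa)$ at every iteration. ∎

*Proof of Theorem 3(b).* For a sequence $p=(p^0,\dots,p^{n-1})$ of vectors, put $p_I=\frac1n\sum_{k\in I}p^k$. Define a norm by
$$
\|p\|_*^2=\frac1{2\ell}\max_{\mathcal P}\sum_{I\in\mathcal P}\|p_I\|^2,
$$
where $\mathcal P$ ranges over families of disjoint index sets. Let $E$ be as in Section 2.2, and let $E'$ be the same average over $k=-n,\dots,-1$.

By convexity, $\langle g^k,v\rangle\le f_k(v)+c^k$. Sum over $k\in I$, use $F_I(v)\le\frac\ell2\|v\|^2$, and optimize over $v$. This gives $\|g_I\|^2\le\frac{2\ell}n\sum_{k\in I}c^k$. We also have $\|\nabla F_I(y)\|^2\le2\ell F_I(y)$ for every $y$. Hence
$$
\|(g^k)\|_*\le\sqrt E,\qquad\|(\delta^k)\|_*\le\sqrt E+\sqrt{E'},\qquad\|(\nabla f_k(y))\|_*\le\sqrt{f(y)}.
$$

The identities (9), (10), (13) and the inequality (14) do not use (1). We claim that, for every $p$,
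$$
\Bigl|\frac1n\sum_k\langle p^k,x^k-y^n\rangle\Bigr|\le2h\ell N\bigl(\sqrt E+\sqrt{E'}\bigr)\|p\|_*=\tfrac18\bigl(\sqrt E+\sqrt{E'}\bigr)\|p\|_*. \tag{16}
$$
A sum $\frac1n\sum_kt_kp^k$ with $t_k\in[0,1]$ is a convex combination of the $p_I$, so its norm is at most $\sqrt{2\ell}\,\|p\|_*$. Each of the first three terms of (13) therefore contributes at most $2h\ell(\sqrt E+\sqrt{E'})\|p\|_*$.

The fourth term contributes $\frac h{n^2}\sum_{k\le j}\langle p^k,\delta^j\rangle$. As in the Rademacher–Menshov argument, repeated bisection splits $\{k\le j\}$ into the diagonal and $\lceil\log_2n\rceil$ families of rectangles $I\times I'$. Within a family, the sets $I$ are disjoint, and so are the sets $I'$. By Cauchy–Schwarz, the diagonal and each family obey the same bound as the first three terms. This proves (16).

Taking $p^k=g^k$ in (16) and using (14) gives
$$
\|y^n\|^2+\tfrac{13}8hE\le\|y^0\|^2+\tfrac18hE'. \tag{17}
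$$
Taking $p^k=\nabla f_k(y^n)$ and using convexity gives $f(y^n)\le E+\frac18(\sqrt E+\sqrt{E'})\sqrt{f(y^n)}$. It follows that
$$
\mu\|y^n\|^2\le2f(y^n)\le4E+\tfrac1{16}(E+E').
$$
Add $h/4$ times this inequality to (17). Since $h\mu\le1$, we obtain
$$
\bigl(1+\tfrac{h\mu}4\bigr)\bigl(\|y^n\|^2+\tfrac h4E\bigr)\le\|y^0\|^2+\tfrac h4E'.
$$
By (9), $\|x^n-y^n\|\le h\sqrt{2\ell E}$, so $\|x^n\|^2\le2(\|y^n\|^2+\frac h4E)$. The same estimates hold for every window of $n$ iterations, and $h\mu/4=1/(64N\bar\kappa)$. ∎

## 3 Conclusion

Under matrix smoothness and for large $m$, the $\kappa^2$ in the bound of Park and Ryu can be reduced to $\bar\kappa(\log m)^{2/3}$. No constant stepsize reduces it further, even on quadratics. IAG has no such logarithm, so giving full weight to the newest gradient difference has an unbounded worst-case cost under cyclic access.

For arbitrary convex components with an $\ell$-smooth average, our bounds place this cost between the orders $(\log n)^{2/3}$ and $\log n$, and we leave that gap open. Our example also depends on the order of its components. We have not determined whether one random shuffle before the first epoch removes the logarithm.
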